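# Doubly Adversarial Federated Bandits Without Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly adversarial federated bandit problem, each agent observes only its own loss but is charged the average loss over the network. Known algorithms send a vector over every edge in every round. We show that the messages can be dropped altogether, provided that an agent can tell whether a neighbor pulled the same arm as it did. On every connected graph with $N$ agents and diameter $D$, with $K$ arms and horizon $T$, our algorithm FedSilent gives every agent regret
$$O\big(\sqrt{DT\log K}+\sqrt{KT/N}+K\log N\log T\big).$$
The first two terms are necessary on every graph, even with unlimited messages. Over long horizons, silence therefore costs only a universal constant factor. We also show that the third term is necessary for silent algorithms, up to logarithms, on graphs with a narrow balanced cut.

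## 1 Introduction

Federated learning asks agents with different data to reach a common decision while sharing as little as possible. Yi and Vojnovic (2023) formulated a non-stochastic bandit version of this task. An oblivious adversary assigns a loss to every arm, round and agent. Each agent sees its own loss on the arm it pulls, and must compete with the arm that is best on average over the network. An isolated agent suffers linear regret, so some information has to cross the edges.

What must that information be? The cooperative algorithms of Cesa-Bianchi et al. (2016) forward arms, losses and sampling distributions, and their authors asked whether less would do. The FedExp3 algorithm of Yi and Vojnovic sends only cumulative loss estimates and has regret of order $T^{2/3}$. Qiu, Zhang and Cesa-Bianchi (2026) obtain $\sqrt T$ regret with messages of the same size.

We study the extreme case in which nothing is sent. A news site can see which story a neighboring site features, and a health service can see which drug its neighbor prescribes, even when no outcomes are reported. We call an algorithm *silent* if agents learn about one another only by watching their neighbors' arms.

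Agents can spell out bits with their arms, but each bit can then cost a unit of regret. If they report once every $B$ rounds, the usual analysis charges $T/B$ for reporting and $\sqrt{BT}$ for acting on stale information. This leads back to $T^{2/3}$. We show that both costs can be avoided. In the table, $\rho$ is the spectral gap of the gossip matrix.

| Algorithm | Sent per edge and round | Regret of every agent |
|---|---|---|
| Yi and Vojnovic (2023) | $K$ reals | $\tilde O(\rho^{-1/3}K^{2/3}T^{2/3})$ |
| Qiu et al. (2026) | $K$ reals | $O\big(\sqrt{(\rho^{-1/2}\log(KNT)+K/N)\,T\log K}\big)$ |
| FedSilent | nothing | $O\big(\sqrt{DT\log K}+\sqrt{KT/N}+K\log N\log T\big)$ |

### 1.1 Related work

**Federated bandits.** The two papers in the table are the closest to ours. Qiu et al. also prove a lower bound that matches their rate up to logarithms. Our Theorem 3.1 adapts the standard delay and information arguments of these papers to an arbitrary graph. Both earlier algorithms use only gossip, whereas ours uses a spanning tree of the known graph.

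**Learning from the actions of others.** Lazarsfeld and Alistarh (2023) analyze simple opinion dynamics for agents who face a common bandit and exchange information with random neighbors. In multi-player bandits, agents signal through deliberate collisions (Boursier and Perchet, 2019). For adversarial losses, see Alatur et al. (2020), Bubeck et al. (2020) and Gan (2026). Those players face the same losses and must avoid one another. Ours must compute an average that none of them observes. Hiding a bit in a sample without changing its distribution is the basic idea of steganography (Cachin, 2004; Hopper et al., 2002), which we borrow.

**Distributed online learning.** Yang et al. (2026) and Woodruff and Zhou (2026) study trade-offs between regret and the use of a dedicated channel. Kanade et al. (2012), in a full-information model, offset the cost of blockwise updates by negative regret earned inside some blocks. We use that principle with a different mechanism, which needs one bandit observation per block. Our regularizer combines the Shannon–Tsallis hybrid of Zimmert and Seldin (2020) with the stabilizing log-barrier of Bubeck et al. (2018).

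### 1.2 Organization of the paper and our contributions

Section 2 defines the model, Section 3 states the lower bounds, and Section 4 presents the algorithm. All proofs are in the Appendix. Our contributions are as follows.

(i) We give a silent algorithm that attains the minimax regret of unlimited communication on every connected graph, up to a universal constant and an additive $O(K\log N\log T)$.

(ii) We show that an additive term nearly linear in $K$ is unavoidable. This determines the silent minimax regret at every horizon, up to logarithms, on graphs with a balanced cut of bounded size.

(iii) We show that over long horizons an agent needs to observe only whether *some* neighbor pulled a different arm.

## 2 Problem setting

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph on $N\ge2$ agents, with distance $d(u,v)$, diameter $D$ and neighborhoods $\mathcal N(v)$. There are $K\ge2$ arms and $T\ge2$ rounds. The agents know $\mathcal G$, $K$, $T$ and their own identities.

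An oblivious adversary fixes $L=(\ell^v_t(i))\in[0,1]^{T\times N\times K}$. In round $t$, agent $v$ pulls $a^v_t$ and observes $\ell^v_t(a^v_t)$. With $\bar\ell_t=\frac1N\sum_u\ell^u_t$, its regret is
$$R^v_T=\mathbb E\sum_{t=1}^T\bar\ell_t(a^v_t)-\min_i\sum_{t=1}^T\bar\ell_t(i).$$
Let $\mathcal F^v_t$ denote the arms and observed losses of $v$ up to round $t$.

**Definition 2.1 (federated algorithm).** The arm $a^v_t$ is a function of a shared random seed and of $\mathcal F^u_{t-\max\{d(u,v),1\}}$ for all $u\in\mathcal V$.

This class allows arbitrary messages between neighbors after every round. It contains the class of Yi and Vojnovic, where the delay is $d(u,v)+1$.

**Definition 2.2 (silent algorithm).** The arm $a^v_t$ is a function of the private coins of $v$, of $\mathcal F^v_{t-1}$, and of the arms $a^u_s$ with $u\in\mathcal N(v)$ and $s<t$.

Write $R^{\rm fed}$ and $R^{\rm sil}$ for the infimum of $\max_v\sup_LR^v_T$ over the respective classes. Every silent algorithm is federated, so $R^{\rm fed}\le R^{\rm sil}\le T$. The constants $c,C>0$, and those hidden in $O(\cdot)$, are universal.

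## 3 Lower bounds

The first bound is the benchmark for algorithms that may send anything.

**Theorem 3.1 (Unlimited messages).** On every connected graph,
$$R^{\rm fed}\ge c\min\Big\{T,\ \sqrt{DT\log K}+\sqrt{KT/N}\Big\}.$$

The proof is in Appendix A.1. The first term arises because some agent is far from half of the network. The second arises because the network makes only $NT$ observations.

The next bound is specific to silence. For $\mathcal U\subset\mathcal V$, let $\partial\mathcal U$ be the set of endpoints of the edges between $\mathcal U$ and its complement.

**Theorem 3.2 (Silent algorithms).** If $N/4\le|\mathcal U|\le3N/4$, then
$$R^{\rm sil}\ge c\min\Big\{T,\ \frac{K}{|\partial\mathcal U|\log(KT)}\Big\}.$$

The proof, in Appendix A.2, is a reduction from set disjointness. When one arm is clearly best, agents with low regret almost always pull it, so their arms carry few bits. Yet ruling out a better arm takes $\Omega(K)$ bits across the cut.

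## 4 FedSilent: a regret-minimization algorithm without messages

We describe the algorithm for losses in $\{0,1\}$ and with a shared seed. Appendix A.4 removes both assumptions.

Time is divided into *frames* of three rounds and *epochs* of $B$ frames. Each frame gives one round to each of three *tracks*.

- The **measurement track** compares pairs of arms drawn from a common distribution.
- The **talk track** adds up the comparisons over the network. A pair needs discussion only if its two arms differ, and then those two arms serve as a binary alphabet. Both were drawn from the agents' own strategy, so talking has the same expected loss as playing that strategy.
- The **imitation track** pays for the staleness of the common distribution. One random agent abandons a common arm after a loss, and the others follow.

Set
$$b=3\lceil\log_2N\rceil+6,\qquad m=4b,\qquad \theta=232.$$
Let $n$ be the least integer with
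$$n\ge K\quad\text{and}\quad B:=2mn\ge\max\big\{4D,\sqrt{DT/\log K}\big\}.\tag{1}$$
There are $H=\lceil T/(3B)\rceil$ epochs, and rounds after $T$ are given zero loss. With $\mu=\sqrt{HB/N}$, the regularizer on the probability simplex is
$$\psi(x)=\sum_{i=1}^K\Big(\theta Bx_i\log x_i-2\theta m\log x_i-4\mu\sqrt{x_i}\Big).$$
Given loss estimates $g_1,g_2,\dots$, define
$$q_e=\arg\min_x\ \langle x,g_1+\dots+g_{e-1}\rangle+\psi(x).$$
In particular, $q_{-1}=q_0=q_1$ is uniform.

A *systematic sample* $I_1,\dots,I_n$ from $p$ is drawn as follows. Partition $[0,1)$ into intervals of lengths $p(i)$, draw $U$ uniformly from $[0,1)$, and let $I_k$ be the arm whose interval contains the fractional part of $U+k/n$. Each $I_k$ has law $p$, and arm $i$ occurs at most $np(i)+1$ times.

---

**Algorithm 1: FedSilent, for agent $v$**

Draw one shared fair coin $\kappa$. In each epoch $e=1,\dots,H$, perform step 1 and then run steps 2–4 on their respective tracks.

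1. Set $p_e=q_{e-1}$. From the shared seed, draw independently:
   - a systematic sample $I_1,\dots,I_n$ from $p_e$;
   - three independent arms $J,A,A'\sim p_e$;
   - a uniform agent $w$ and a uniform frame $f_0\in\{1,\dots,B\}$;
   - for each frame, a uniform matching of its three rounds to the tracks.

2. **Measurement.** Privately assign the $2n$ labels $(k,\pm)$ to the $B$ frames, uniformly at random with $m$ frames per label. Pull $I_k$ under label $(k,+)$ and $J$ under label $(k,-)$. Let $y^v_k$ be the total loss observed under $(k,+)$ minus that under $(k,-)$. Put $S_k=\sum_uy^u_k$ if $I_k\ne J$, and $S_k=0$ otherwise. The estimate for this epoch, which the agents will learn during the next one, is
$$g_e(i)=\frac{2}{Np_e(i)}\sum_{k:\,I_k=i}S_k.\tag{2}$$

3. **Imitation.** Start on arm $A$. Switch to $A'$ for the rest of the epoch after either of these events:
   - $v=w$, and $v$ observes loss $1$ on this track in frame $f_0$;
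   - a neighbor pulls an arm different from that of $v$ on this track.

4. **Talk.** If $e=1$, pull $J$. Otherwise compute the sums $S_k$ of epoch $e-1$ by the schedule below, and hence obtain $g_{e-1}$.

---

**Schedule of the talk track.** Here $I_k$, $J$ and $y^v_k$ refer to the previous epoch. The symbols $(0,1)$ of pair $k$ are the arms $(J,I_k)$ if $\kappa=0$, and $(I_k,J)$ if $\kappa=1$. A speaker pulls the symbol of its bit. A listener pulls symbol $0$ of the same pair, and reads a $1$ exactly when the speaker disagrees with it. An idle agent pulls symbol $0$ of pair $1$.

Numbers are written modulo $2^b$. Position $r=(k-1)b+l$ is the $l$-th least significant bit of the $k$-th number, and it is spoken with pair $k$. Fix a breadth-first spanning tree. An agent at depth $j$ speaks:

- position $r$ of the sums of $y^u_k$ over its subtree, to its parent, in frame $2r+D-j$;
- position $r$ of the network totals, to its children, in frame $(2nb+D)+2r+j$.

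**Theorem 4.1.** On every connected graph there is a silent algorithm such that, for every $L$ and every agent $v$,
$$R^v_T\le C\Big(\sqrt{DT\log K}+\sqrt{KT/N}+K\log N\log T\Big).$$
It uses no shared randomness, and it observes neighbors only through the indicators $\mathbb I\{a^u_t=a^v_t\}$.

**Proof sketch.** Let $3\Lambda_e$ be the total global loss vector in epoch $e$, and let
$$V_e=\sum_{i,j}p_e(i)p_e(j)\big(\Lambda_e(i)-\Lambda_e(j)\big)^2.$$
We prove that
$$R^v_T\le\underbrace{O\big(B\log K+mK\log T+\sqrt{KT/N}\big)}_{\text{FTRL}}+\underbrace{\frac{58}{\theta B}\sum_e\mathbb EV_e}_{\text{STALENESS}}+\underbrace{H(D+1)-\frac1{4B}\sum_e\mathbb EV_e}_{\text{IMITATION}}.$$
Epochs last about $\sqrt T$ rounds, so the staleness term can be far larger than $\sqrt T$. It is large only when differences between arms persist within an epoch. In that case a single random observation predicts later losses, and the imitation track earns the amount back. The full proof is in Appendices A.3 and A.4.

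The agents need not even know which neighbor disagreed.

**Corollary 4.2.** Suppose that, besides its own loss, agent $v$ observes only the bit $\mathbb I\{a^u_t\ne a^v_t\text{ for some }u\in\mathcal N(v)\}$. Then the bound of Theorem 4.1 holds with its last term multiplied by $N$.

**Gap between upper and lower bounds.** If $T\ge K\min\{N,K/D\}(\log N\log T)^2$, Theorems 3.1 and 4.1 give, on every connected graph,
$$R^{\rm sil}=\Theta(R^{\rm fed})=\Theta\Big(\min\big\{T,\ \sqrt{DT\log K}+\sqrt{KT/N}\big\}\Big).$$
Since $D=O(\rho^{-1/2}\log N)$ (Chung et al., 1994), this rate is never worse than that of Qiu et al. It can be much better: a complete binary tree has $D=O(\log N)$ but $\rho^{-1/2}=\Omega(\sqrt N)$.

Now suppose that the graph has a balanced cut of bounded size. Examples are paths, cycles, binary trees and two equal cliques joined by an edge. The three theorems then give, for all $K$ and $T$ and up to logarithms in $K,N,T$,
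$$R^{\rm sil}=\tilde\Theta\Big(\min\big\{T,\ \sqrt{DT}+\sqrt{KT/N}+K\big\}\Big).$$
The last term separates the two models at short horizons. On a complete binary tree with $N=K=T$, the algorithm of Qiu et al. has regret $\tilde O(T^{3/4})$, while every silent algorithm has regret $\Omega(T/\log T)$.

## 5 Conclusion and future research

Against an oblivious adversary, watching one's neighbors is as good as exchanging arbitrary messages with them, up to a constant factor and an additive term nearly linear in $K$.

Three questions remain. The first is the exact additive term on well-connected graphs, where Theorem 3.2 is weak. The second is the rate against adaptive adversaries, who could punish the arms that FedSilent keeps for a whole epoch. The third is to combine silence with a formal privacy guarantee, since a parent in our tree can decode the partial sums of its children.

## References

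- P. Alatur, K. Y. Levy, A. Krause. Multi-player bandits: the adversarial case. *JMLR*, 2020.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- E. Boursier, V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. Bubeck, Y. Li, Y. Peres, M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. *COLT*, 2020.
- C. Cachin. An information-theoretic model for steganography. *Inf. Comput.*, 2004.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.
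- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.
- N. Hopper, J. Langford, L. von Ahn. Provably secure steganography. *CRYPTO*, 2002.
- B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.
- V. Kanade, Z. Liu, B. Radunović. Distributed non-stochastic experts. *NeurIPS*, 2012.
- J. Lazarsfeld, D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
- I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 1991.
- H. Qiu, M. Zhang, N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
- A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.
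- D. Woodruff, S. Zhou. Better bounds for the distributed experts problem. arXiv:2603.09168, 2026.
- S. Yang, W. Yang, W. Jiang, L. Zhang. Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907, 2026.
- J. Yi, M. Vojnovic. Doubly adversarial federated bandits. *ICML*, 2023.
- J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A Appendix

### A.1 Proof of Theorem 3.1

We prove the two terms separately. Each proof uses a random tensor, and some realization has at least the average regret.

**Delay.** By induction on $t$ and the triangle inequality, $a^v_t$ depends only on the seed and on losses $\ell^u_s$ with $s\le t-\max\{d(u,v),1\}$.

Take two agents at distance $D$. Every agent is at distance at least $D/2$ from one of them. Hence for one of the two, say $v$, the set $\mathcal W=\{u:d(u,v)\ge\lceil D/2\rceil\}$ has size at least $N/2$. Put
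$$r=\min\{\lceil D/2\rceil,T\},\quad M=\lfloor T/r\rfloor,\quad k=\min\{M,\lfloor\log_2K\rfloor\},\quad M'=\lfloor M/k\rfloor.$$
Divide the first $kM'r$ rounds into $k$ groups of $M'$ blocks of length $r$. Let $\chi$ map the arms onto $\{-1,1\}^k$, and let $\epsilon_{lj}$ be independent uniform signs. In block $j$ of group $l$, every agent in $\mathcal W$ has loss $(1+\epsilon_{lj}\chi_l(i))/2$ on arm $i$. All other losses are zero.

The arm of $v$ is independent of the current block's sign, while the best arm has the better sign in every group. By Khintchine's inequality, the expected regret is
$$\frac{|\mathcal W|}{2N}\,rk\ \mathbb E\Big|\sum_{j\le M'}\epsilon_{1j}\Big|\ge\frac{rk}4\sqrt{M'/2}\ge\frac r8\sqrt{kM}.$$
We have $rM\ge T/2$. If $k=M$, the bound is at least $T/16$. Otherwise $k=\lfloor\log_2K\rfloor$ and $r\ge D/2$, so it is at least $\sqrt{DTk}/16$.

**Bandit feedback.** We follow Auer et al. (2002). Under $P_0$, all entries of $L$ are independent Bernoulli variables of mean $1/2$. Under $P_i$, the entries of arm $i$ have mean $1/2-\varepsilon$ instead, where $\varepsilon=\min\{1/4,\sqrt{K/(32NT)}\}$.

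Let $n_i$ be the expected number of pulls of arm $i$ by all agents under $P_0$, so that $\sum_in_i=NT$. By the chain rule, the laws of the joint history satisfy $\mathrm{KL}(P_0\|P_i)\le4\varepsilon^2n_i$. Fix an agent, and let $X_i$ be the fraction of rounds in which it pulls $i$. The inequalities of Pinsker and Jensen give
$$\frac1K\sum_i\mathbb E_{P_i}X_i\le\frac1K+\sqrt{2\varepsilon^2NT/K}\le\frac34.$$
So under some $P_i$ the expected regret is at least $\varepsilon T/4$. ∎

### A.2 Proof of Theorem 3.2

We use the set disjointness theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). Alice and Bob hold $x,y\in\{0,1\}^{k}$ and must decide whether $x_i=y_i=1$ for some $i$. Every randomized protocol with error at most $1/3$ on every input uses $\Omega(k)$ bits in the worst case.

Take a silent algorithm with worst-case regret $R$, and let $\sigma=|\partial\mathcal U|$. By Theorem 3.1, $R$ is at least a positive constant. We may therefore assume $\sigma\le K$ and $R\le T/128$, since otherwise the claim holds.

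Given $x,y\in\{0,1\}^{K-1}$, define losses that are constant in time. Arm $K$ has loss $1/8$ at every agent. Arm $i<K$ has loss $1-x_i$ in $\mathcal U$ and $1-y_i$ outside $\mathcal U$. Call a pull of an arm $i<K$ a *deviation*.

- If the inputs are disjoint, every arm $i<K$ has global loss at least $1/4$. Each agent then deviates at most $8R$ times in expectation.
- If they intersect, some arm has global loss $0$. Each agent then pulls arm $K$ at most $8R$ times in expectation.

Alice simulates the agents in $\mathcal U$ and Bob simulates the others, with all coins drawn in advance. Suppose both know the true arms of $\partial\mathcal U$ up to round $t$. Each continues the simulation as though the opposite boundary agents always pulled arm $K$. Each then announces the first later round in which a boundary agent on their own side deviates, or $T+1$ if there is none.

Let $t'$ be the smaller announcement. Arms depend only on earlier rounds, so by induction all simulated arms are correct up to and including round $\min\{t',T\}$. If $t'\le T$, the parties exchange the boundary deviations of round $t'$ and repeat from there. Every stage but the last reveals a deviation. The cost is $O(\log(KT))$ bits per boundary deviation, plus the same amount for the last stage.

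Fix $v\in\partial\mathcal U$. The parties stop and answer "intersecting" once $v$ has more than $64R$ deviations or the whole boundary has more than $64\sigma R$. If neither happens, they answer "disjoint".

On disjoint inputs, Markov's inequality bounds the error by $1/8+1/8$. On intersecting inputs, an error requires $v$ to pull arm $K$ at least $T-64R\ge T/2$ times. This has probability at most $16R/T\le1/8$.

The protocol uses $O(\sigma(R+1)\log(KT))=O(\sigma R\log(KT))$ bits, and this must be $\Omega(K)$. ∎

### A.3 Auxiliary lemmas

**Notation.** Here the losses are binary and the seed is shared. Within an epoch, $\lambda^u_f$ is the average of $\ell^u_t$ over the three rounds of frame $f$. Put $\lambda_f=\frac1N\sum_u\lambda^u_f$, so that $\Lambda_e=\sum_{f=1}^B\lambda_f$. These vectors are deterministic.

By (2), $g_e$ is a function of $p_e$ and the random choices of epoch $e$. Hence $p_e$ and $q_e$ are determined by the choices of earlier epochs and do not depend on $\kappa$. We write $\mathbb E_e$ for expectation given those earlier choices.

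We use the following fact repeatedly. If the arm $a$ pulled on a track in frame $f$ is independent of that frame's matching, then its expected global loss is $\mathbb E\lambda_f(a)$. For example, every arm on the measurement track has conditional law $p_e$ and is independent of the matchings of epoch $e$. That track therefore has expected loss $\mathbb E\langle p_e,\Lambda_e\rangle$.

**Lemma A.1 (Talk).** For $e\ge2$, every agent knows $g_{e-1}$ at the end of epoch $e$. For $e\ge1$, each agent's expected loss on the talk track of epoch $e$ is $\mathbb E\langle q_{e-2},\Lambda_e\rangle$.

*Proof.* The upward pass ends before frame $2nb+D$. The downward pass starts after that frame and ends by frame $4nb+2D\le B$.

Within each pass, an agent speaks and listens in frames of opposite parity. It speaks position $r$ after hearing that position, and all its children speak the same position in the same frame. The $l$ lowest bits of a sum depend only on the $l$ lowest bits of the summands. The schedule is therefore feasible, and it delivers $S_k$ modulo $2^b$ whenever $I_k\ne J$. Since $|S_k|\le Nm<2^{b-1}$, this determines $S_k$. When $I_k=J$, everyone already knows that $S_k=0$.

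Let $e\ge2$, and condition on the random choices of epochs before $e$. Flipping $\kappa$ exchanges the two symbols of every pair. This does not affect whether a speaker and its listener agree, so all spoken bits are determined regardless of $\kappa$. The pair $k$ that a given agent uses in a given frame is fixed by the schedule.

The agent's arm is thus $I_k$ or $J$ with probability $1/2$ each, independently of the matchings of epoch $e$. Given the epochs before $e-1$, both arms have law $p_{e-1}=q_{e-2}$. Summing over frames proves the claim. For $e=1$, the arm is uniform, as is $q_{-1}$. ∎

**Lemma A.2 (Imitation).** Given the earlier epochs, each agent's expected loss on the imitation track of epoch $e$ is at most
$$\langle p_e,\Lambda_e\rangle-\frac{V_e}{4B}+D+\frac14.$$

*Proof.* Put $\delta_f=\lambda_f(A)-\lambda_f(A')\in[-1,1]$. Given $A,A',w,f_0$, agent $w$ starts a switch with probability $\lambda^w_{f_0}(A)$. If it does and $A\ne A'$, agent $v$ pulls $A'$ exactly in the frames $f>f_0+d(w,v)$. The matchings of these frames are independent of the switch. The expected loss of $v$ is therefore
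$$\langle p_e,\Lambda_e\rangle-\mathbb E_e\Big[\lambda^w_{f_0}(A)\sum_{f>f_0+d(w,v)}\delta_f\Big]\le\langle p_e,\Lambda_e\rangle+D-\frac1B\,\mathbb E_e\sum_{s<f}\lambda_s(A)\delta_f.$$
For the inequality, we added at most $D$ terms to the inner sum and then averaged over $w$ and $f_0$.

Exchanging $A$ and $A'$ preserves their joint law and negates $\delta$. Consequently,
$$\mathbb E_e\sum_{s<f}\lambda_s(A)\delta_f=\frac12\mathbb E_e\sum_{s<f}\delta_s\delta_f=\frac14\mathbb E_e\Big[\Big(\sum_f\delta_f\Big)^2-\sum_f\delta_f^2\Big]\ge\frac{V_e-B}4.\qquad∎$$

The Hessian of $\psi$ is diagonal, with entries $h(x_i)$, where
$$h(z)=\frac{\theta B}z+\frac{2\theta m}{z^2}+\frac\mu{z^{3/2}}.$$
Define $G_e=\sum_ig_e(i)^2/h(p_e(i))$ for $e\ge1$, and $G_0=G_{-1}=0$.

**Lemma A.3 (Estimates).** For every arm $i$,
$$|g_e(i)|\le B+\frac{2m}{p_e(i)}\qquad\text{and}\qquad\mathbb E_eg_e(i)=\Lambda_e(i)-\langle p_e,\Lambda_e\rangle.$$
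Moreover,
$$\mathbb E_eG_e\le\frac{V_e}{\theta B}+\frac1\theta+\frac{8B\sqrt K}{\mu N}.$$

*Proof.* Write $p_i=p_e(i)$, $c_i=|\{k:I_k=i\}|$ and $\xi_i=c_i/(np_i)$. Systematic sampling gives $\mathbb E_e\xi_i=1$ and $0\le\xi_i\le1+1/(np_i)$. The first claim follows from $|S_k|\le Nm$ and $B=2mn$.

Condition further on the systematic sample, on $J$ and on the matchings. Let $t(f)$ be the measurement round of frame $f$, and put
$$Y_i=\sum_f\big(\bar\ell_{t(f)}(i)-\bar\ell_{t(f)}(J)\big).$$
For each agent $u$, the quantity $\sum_{k:I_k=i}y^u_k$ has the form $\sum_j\alpha_{j,\pi(j)}$. Here $\pi$ is a uniform permutation, and $\alpha$ is a $B\times B$ array with entries in $[-1,1]$ and at most $2mc_i$ nonzero rows.

By Hoeffding (1951, Theorem 2), the variance of such a sum is $(B-1)^{-1}$ times the sum of squares of the doubly centered array. Centering does not increase the sum of squares, so the variance is at most $2mc_iB/(B-1)\le4mc_i$.

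The agents' permutations are independent. Hence $g_e(i)$ has conditional mean $\xi_iY_i$ and conditional variance at most
$$\frac4{N^2p_i^2}\cdot4Nmc_i=\frac{8B\xi_i}{Np_i}.$$
Both statements also hold for $i=J$, where $g_e(i)=Y_i=0$.

Given $J$, the variable $Y_i$ is a sum of $B$ independent terms in $[-1,1]$, with total mean $\Lambda_e(i)-\Lambda_e(J)$. Also, $\xi_i$ is independent of $(J,Y_i)$. This proves the formula for the mean, and it gives
$$\mathbb E_eg_e(i)^2\le\Big(1+\frac1{np_i}\Big)\Big(\sum_jp_j\big(\Lambda_e(i)-\Lambda_e(j)\big)^2+B\Big)+\frac{8B}{Np_i}.$$
Divide by $h(p_i)$ and sum over $i$. For the first term, use $h(p_i)\ge\frac{\theta B}{p_i}\big(1+\frac1{np_i}\big)$. For the second, use $h(p_i)\ge\mu p_i^{-3/2}$ and $\sum_i\sqrt{p_i}\le\sqrt K$. ∎

**Lemma A.4 (Updates).** For every $x^\circ$ in the relative interior of the simplex,
$$\sum_{e=1}^H\langle q_e-x^\circ,g_e\rangle\le\psi(x^\circ)-\min\psi+8\sum_{e=1}^HG_e.\tag{3}$$
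For every epoch $e$ and $j\in\{1,2\}$,
$$\langle q_{e-j}-q_{e-j+1},\Lambda_e\rangle\le8G_{e-j}+\frac{V_e}{2\theta B}.\tag{4}$$

*Proof.* Let $Z_e=\sum_{e'<e}g_{e'}$. For $\tau\in[0,1]$, let $x(\tau)$ minimize $\langle x,Z_e+\tau g_e\rangle+\psi(x)$ over the simplex. We call this curve, which runs from $q_e$ to $q_{e+1}$, *path $e$*. The barrier keeps it in the interior, and it is smooth by the implicit function theorem. Differentiating the optimality conditions gives
$$\dot x_i=\frac{\nu-g_e(i)}{h(x_i)},\qquad\nu=\frac{\sum_lg_e(l)/h(x_l)}{\sum_l1/h(x_l)}.$$

*Stability.* We show by induction on $e$ that any two points of path $e$ are within a factor $2$ in each coordinate, and that $x(\tau)\le4p_e$. We have $x(0)=q_e\le2p_e$, by the induction hypothesis or because $q_1=p_1$.

As long as $x\le4p_e$, Lemma A.3 gives $|g_e(i)|\le B+8m/x_i$. Put $\eta_i=1/(x_ih(x_i))$, which is an increasing function of $x_i$. Chebyshev's sum inequality gives $\sum_ix_i\eta_i\ge\frac1K\sum_i\eta_i$. Since $B\ge2mK$,
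$$|\nu|\le B+8m\frac{\sum_i\eta_i}{\sum_ix_i\eta_i}\le B+8mK\le5B.$$
It follows that
$$\frac{|\dot x_i|}{x_i}\le\frac{6B+8m/x_i}{\theta(B+2m/x_i)}\le\frac6\theta<\log2.$$
So no coordinate reaches $4p_e(i)$, and this estimate holds on all of $[0,1]$. The induction is complete.

*Speed.* From $x\le4p_e$ we get $h(x_i)\ge h(p_e(i))/16$. Because $\nu$ is the mean of $g_e$ under weights proportional to $1/h(x_i)$,
$$-\langle\dot x,g_e\rangle=\sum_ih(x_i)\dot x_i^2=\sum_i\frac{(g_e(i)-\nu)^2}{h(x_i)}\le\sum_i\frac{g_e(i)^2}{h(x_i)}\le16G_e.\tag{5}$$

*Proof of (3).* Let $\Psi(Z)=\min_x\{\langle x,Z\rangle+\psi(x)\}$. By the envelope theorem and (5),
$$\Psi(Z_{e+1})-\Psi(Z_e)=\int_0^1\langle x(\tau),g_e\rangle\,d\tau\ge\langle q_e,g_e\rangle-8G_e.$$
Sum over $e$, and use $\Psi(0)=\min\psi$ and $\Psi(Z_{H+1})\le\langle x^\circ,Z_{H+1}\rangle+\psi(x^\circ)$.

*Proof of (4).* If $e-j\le0$, the left side is zero. Otherwise consider path $e-j$. One of its endpoints is $q_{e-1}=p_e$, so $x\le2p_e$ along it. Put $z_i=\Lambda_e(i)-\langle p_e,\Lambda_e\rangle$, so that $\sum_ip_e(i)z_i^2=V_e/2$. Using $\sum_i\dot x_i=0$, inequality (5) and $h(x_i)\ge\theta B/x_i$, we obtain
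$$-\langle\dot x,\Lambda_e\rangle=-\langle\dot x,z\rangle\le\frac12\sum_ih(x_i)\dot x_i^2+\frac12\sum_i\frac{z_i^2}{h(x_i)}\le8G_{e-j}+\frac{V_e}{2\theta B}.$$
Integrating over $\tau$ gives (4). ∎

### A.4 Proof of Theorem 4.1

Regret never exceeds $T$, so we may assume $K\le T$ and $D\log K\le T$.

**Step 1: binary losses and a shared seed.** Lemma A.1 shows that $p_e=q_{e-1}$ is known at the start of epoch $e$, so Algorithm 1 is well defined. Adding the three tracks, the expected loss of any agent in epoch $e$ is at most
$$\mathbb E\Big[\langle2q_{e-1}+q_{e-2},\Lambda_e\rangle-\frac{V_e}{4B}\Big]+D+\frac14.$$
Write $2q_{e-1}+q_{e-2}=3q_e+3(q_{e-1}-q_e)+(q_{e-2}-q_{e-1})$. By (4), this loss is at most
$$\mathbb E\Big[3\langle q_e,\Lambda_e\rangle+24G_{e-1}+8G_{e-2}+\Big(\frac2\theta-\frac14\Big)\frac{V_e}B\Big]+D+\frac14.\tag{6}$$

Let $x^\circ$ mix the best arm, with weight $1-1/T$, and the uniform distribution, with weight $1/T$. Its total loss $3\sum_e\langle x^\circ,\Lambda_e\rangle$ exceeds that of the best arm by at most $1$. Each of the three parts of $\psi$ is minimized by the uniform distribution, so
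$$\psi(x^\circ)-\min\psi\le P:=\theta B\log K+2\theta mK\log T+4\mu\sqrt K.$$
The vector $q_e-x^\circ$ is determined by earlier epochs, and its entries sum to zero. Lemma A.3 therefore gives $\mathbb E\langle q_e-x^\circ,\Lambda_e\rangle=\mathbb E\langle q_e-x^\circ,g_e\rangle$. Summing (6), and applying (3) and then Lemma A.3, yields
$$\begin{aligned}
R^v_T&\le1+3P+56\sum_e\mathbb EG_e+\Big(\frac2\theta-\frac14\Big)\sum_e\frac{\mathbb EV_e}B+H\Big(D+\frac14\Big)\\
&\le1+3P+\frac{448HB\sqrt K}{\mu N}+H(D+1)+\Big(\frac{58}\theta-\frac14\Big)\sum_e\frac{\mathbb EV_e}B.
\end{aligned}$$
The last term vanishes because $\theta=232$. Now substitute $\mu=\sqrt{HB/N}$, and use $HB\le T+B$ and $B\ge\max\{K,4D\}$. This gives
$$R^v_T=O\Big(B\log K+\frac{DT}B+\sqrt{KT/N}+mK\log T\Big).$$
By (1), $\sqrt{DT/\log K}\le B\le2m(K+1)+4D+\sqrt{DT/\log K}$. With $K\le T$ and $D\log K\le T$, we conclude that
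$$R^v_T\le R_0:=C\Big(\sqrt{DT\log K}+\sqrt{KT/N}+mK\log T\Big).\tag{7}$$

**Step 2: removing the shared seed.** We use the argument of Newman (1991). This is the only non-explicit step of the construction.

Let $\omega$ collect all the randomness of Algorithm 1. For a fixed agent and binary tensor, the realized regret is a function of $\omega$ with values in $[-T,T]$ and mean at most $R_0$. Let $M$ be a power of two in $[4NKT^3,8NKT^3)$, and draw $\omega_1,\dots,\omega_M$ independently. By Hoeffding's inequality, their average regret exceeds $R_0+1$ with probability at most
$$\exp(-M/(2T^2))\le\exp(-2NKT).$$
There are only $N2^{NKT}<\exp(2NKT)$ choices of an agent and a binary tensor. Hence some list has average regret at most $R_0+1$ for all of them. Make this list part of the algorithm.

The root draws a uniform index privately and broadcasts it with arms $1$ and $2$ as symbols. It uses the downward pass of the talk schedule, started at once and with one round per frame. This takes at most $2\log_2M+D$ rounds. The agents then run Algorithm 1 with the chosen seed on the remaining rounds, padded with zero losses to length $T$. The regret is at most $R_0+O(D+\log(NKT))=O(R_0)$.

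**Step 3: losses in $[0,1]$.** Each agent privately replaces every observed loss by a Bernoulli variable with that mean. This amounts to running the algorithm on a random binary tensor $L'$ with independent entries and mean $L$. The arms of round $t$ are independent of the entries of $L'$ in that round, so expected losses under $L$ and $L'$ agree. Moreover,
$$\mathbb E\min_i\sum_t\bar\ell'_t(i)\le\min_i\sum_t\bar\ell_t(i).$$
The regret bound therefore holds for $L$. Since $m=O(\log N)$, the theorem follows. ∎

### A.5 Proof of Corollary 4.2

The imitation track already uses only the stated bit. For the talk track, take $m=Nb$ in (1) and process the pairs one after another. For each pair, the non-root agents speak their subtree sums one at a time, in order of decreasing depth. The agents then repeat the total one at a time, in order of increasing depth.

Everyone except the speaker pulls symbol $0$ of the current pair. When the two symbols differ, each neighbor of the speaker therefore observes exactly the spoken bit. The schedule takes at most $2Nbn=B$ frames, and $Nm<2^{b-1}$ still holds. So Lemma A.1 remains valid.

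The other lemmas and (7) hold for this value of $m$ without change. Broadcasting the seed index with one speaker at a time takes $O(N\log(NKT))$ rounds, which is absorbed by the term $mK\log T$. ∎
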